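\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\KG}{\mathcal{K}_G}
\newcommand{\FG}{\mathcal{F}_G}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{When Is Symmetry Enough to Learn a Kernel?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when an SVM can learn its kernel from the family of \emph{all} kernels with a given invariance, with no assumption on bandwidth or smoothness. For every closed group of isometries of a Riemannian manifold, and data in a bounded region, one of two things happens. Either the family has Rademacher complexity $\Theta(1/\sqrt n)$, the same order as a single kernel, or it shatters arbitrarily large samples with a constant margin. The first case holds exactly when the group is transitive and no nonzero tangent vector has a finite orbit under the stabilizer of its base point. For isotropic kernels on Euclidean spaces and spheres, our bound is independent of the dimension, and the optimal kernel can be approximated in polynomial time.
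\end{abstract}

\section{Introduction}

Learning a kernel takes a family of candidates, and a reason why searching that family will not overfit. The most natural families are defined by symmetry. Bullins, Zhang and Zhang \cite{bzz} proposed to maximize the SVM margin over all \emph{translation-invariant} or all \emph{rotation-invariant} kernels. Their generalization bound also assumes a limit on the frequencies, and grows linearly with it. Their convergence theorem assumes that global Fourier peaks can be found. Since choosing a bandwidth is much of the work of choosing a kernel, a basic question remains: \emph{when is invariance enough by itself?}

We answer this question for all Riemannian symmetry groups. The answer depends on the symmetries that fix a point. If they can continuously turn every direction at that point, then searching all invariant kernels costs only a constant factor more than using one. Otherwise, no amount of data gives a distribution-free guarantee. There are no intermediate rates. The two invariances of \cite{bzz} fall on opposite sides.

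\subsection{Related Work}

Known bounds for kernel learning cover combinations of finitely many base kernels \cite{cmr}, and families of finite pseudo-dimension \cite{sbd,yc}. In particular, Ying and Campbell \cite{yc} handle scale mixtures of Gaussians, which are the radial kernels that are positive definite in every dimension. The closest work to ours is by Kothari and Livni \cite{kl}. They learn over all kernels on the Boolean cube that depend only on norms and inner products. Their extension to continuous inputs assumes a Lipschitz bound and positive definiteness in every dimension.

Invariant kernels on homogeneous spaces are constructed and used in \cite{astb}. A separate literature \cite{bvb,tj} measures the gain from one fixed kernel whose \emph{classifiers} are invariant. Here only the kernel is invariant, and it is learned.

In harmonic analysis, Lafforgue \cite{laf} and Dumas \cite{dum} prove that invariant kernels on various symmetric spaces are uniformly H\"older away from singular pairs of points. Ragozin \cite{rag} and Gupta and Hare \cite{gh} prove smoothing for convolutions of fixed orbital measures. Samples can cluster near the singular set at many scales at once, so we need estimates that are uniform there. We also treat spaces that have no scalar Bochner theorem.

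Our proof borrows several ideas: balls defined by iterated brackets \cite{nsw}, Malliavin's integration by parts \cite{mal}, the moment method for random elements of a group algebra \cite{ar}, halving along matchings of low crossing number \cite{cw,mww}, and Huang's sensitivity theorem \cite{huang}.

\subsection{Our Contributions}

Our main result is the dichotomy above, with the sharp rate (Theorem~\ref{thm:main}). Its positive side includes hyperbolic spaces, complex Grassmannians and complex flag manifolds. For transitive groups on the negative side, we show that allowing bandwidth $\Lambda$ multiplies the squared complexity by $\Theta(\log\Lambda)$ (Theorem~\ref{thm:band}).

For isotropic kernels on $\R^d$ and $\Sph^d$, with $d\ge2$, we remove both assumptions of \cite{bzz}. The generalization bound has an absolute constant, and global peaks are found in polynomial time without a frequency cutoff (Theorem~\ref{thm:iso}).

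\section{Preliminaries}

\subsection{Invariant Kernels}

Let $\X$ be a complete connected Riemannian manifold of positive dimension, and $G$ a closed group of its isometries. Then $G$ is a Lie group, its orbits are closed, and the stabilizer $G_x$ of each point is compact. Let $\KG$ be the set of continuous positive semidefinite kernels $k:\X\times\X\to\R$ with
\[
k(gx,gx')=k(x,x')\quad\text{and}\quad k(x,x)\le1\qquad(g\in G,\ x,x'\in\X).
\]
Taking $G$ closed loses nothing, since a group and its closure have the same invariant kernels. We call $G$ \emph{direction-free} if it is transitive and every nonzero vector in $T_x\X$ has an infinite orbit under $G_x$.

The group acts on the reproducing kernel Hilbert space (RKHS) of $k\in\KG$. After complexifying, this is a continuous unitary representation $\pi$. For a base point $o$, the vector $v=k(o,\cdot)$ is fixed by $G_o$, and
\begin{equation}\label{eq:gns}
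k(go,g'o)=\langle\pi(g^{-1}g')v,v\rangle,\qquad \|v\|\le1.
\end{equation}

In the \emph{isotropic case}, $\X$ is $\R^d$ or $\Sph^d$ with $d\ge2$, and $G$ is the full isometry group. Let $u$ be the first coordinate of a uniform point of $\Sph^{d-1}$. On the sphere, let $\vartheta$ be the angle between $x$ and $x'$. Define
\[
k_\omega(x,x')=\E\,e^{i\omega\|x-x'\|u}\quad(\R^d,\ \omega\ge0),\qquad
k_\omega(x,x')=\E(\cos\vartheta+iu\sin\vartheta)^\omega\quad(\Sph^d,\ \omega=0,1,\dots).
\]
These are normalized Bessel and Gegenbauer functions. By Schoenberg's theorems \cite{sch}, $\KG$ consists of the mixtures of the $k_\omega$ with total mass at most one.\footnote{In \cite{bzz}, the weight of a spherical harmonic may depend on its order as well as its degree. The kernel is rotation-invariant only when the weight depends on the degree alone.}

\subsection{Alignment with Random Labels}

Given points $x_1,\dots,x_n$, the \emph{alignment} of $k$ with $z\in\R^n$ is $\gamma_k(z)=\sum_{i,j}z_iz_jk(x_i,x_j)$. Let $\FG$ be the union of the RKHS unit balls of all $k\in\KG$. Its worst-case Rademacher complexity on $U\subseteq\X$ is
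\begin{equation}\label{eq:rad}
\Rad_n(U)=\sup_{x_1,\dots,x_n\in U}\frac1n\,\E\sup_{f\in\FG}\sum_i\sigma_if(x_i)
=\sup_{x_1,\dots,x_n\in U}\frac1n\,\E\sup_{k\in\KG}\sqrt{\gamma_k(\sigma)},
\end{equation}
where the $\sigma_i$ are independent uniform signs. The constant kernel gives $\Rad_n(U)\ge1/\sqrt{2n}$, by Khintchine's inequality. Points are \emph{shattered with margin $\theta$} if for every sign vector $\sigma$, some $f\in\FG$ has $\sigma_if(x_i)\ge\theta$ for all $i$.

\section{Algorithms}

This section concerns the isotropic case.

\subsection{Finding a Global Peak}\label{sec:peak}

Each pair of points is sensitive to only one band of frequencies. Define its \emph{scale} as $a=\|x-x'\|/\sqrt d$ on $\R^d$, and $a=\sin^2\vartheta+(\sin\vartheta)/\sqrt d$ on $\Sph^d$. On the sphere, split the frequencies into two \emph{branches}, even and odd. On $\R^d$ there is one branch.

\begin{lemma}\label{lem:band}
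There is an absolute constant $C_0$ such that, for $\omega,\omega'$ in the same branch,
\[
|k_\omega(x,x')-k_{\omega'}(x,x')|\le a|\omega-\omega'|,\qquad |k_\omega(x,x')|\le C_0(a\omega)^{-1/2}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:iso}. Fix $\eps\in(0,1]$. The \emph{breakpoints} of a pair with scale $a>0$ are the numbers $t\eps/a$, for $t=0,\dots,\lceil4C_0^2/\eps^3\rceil$. On an interval with no breakpoint of the pair in its interior, $k_\omega(x,x')$ varies by at most $\eps$ along each branch.

Take $0$ and the breakpoints of all pairs in the sample. For each of these numbers and each branch, put into a list $\Omega_\eps$ the least frequency that is at least that number. Then $|\Omega_\eps|=O(n^2/\eps^3)$, and the Gram matrix of \emph{every} $k_\omega$ is entrywise within $\eps$ of one from the list.

\subsection{Learning the Margin-Maximizing Kernel}

For labels $y_i\in\{\pm1\}$, the dual SVM objective is $F(\alpha,k)=\mathbf 1^\top\alpha-\frac12\gamma_k(y\circ\alpha)$, where $\circ$ is the entrywise product. Its feasible set is $\mathcal A=\{0\le\alpha\le B,\ y^\top\alpha=0\}$. The best kernel minimizes $\max_\alpha F(\alpha,k)$. Algorithm~\ref{alg} runs the no-regret dynamics of \cite{bzz}, with a search over $\Omega_\eps$ as the kernel player.

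\begin{algorithm}[h]
\caption{Margin maximization over all isotropic kernels}\label{alg}
\begin{algorithmic}[1]
\STATE \emph{Input:} samples $(x_i,y_i)_{i\le n}$, box constraint $B$, accuracy $\eps$, number of steps $T$.
\STATE Build $\Omega_\eps$ and set $\alpha_1=0$.
\FOR{$t=1,\dots,T$}
\STATE Let $\omega_t$ maximize $\gamma_{k_\omega}(y\circ\alpha_t)$ over $\omega\in\Omega_\eps$.
\STATE Set $\alpha_{t+1}=\mathrm{Proj}_{\mathcal A}\big[\alpha_t+\frac{B}{(1+Bn)\sqrt t}\nabla_\alpha F(\alpha_t,k_{\omega_t})\big]$.
\ENDFOR
\RETURN $\bar k=\frac1T\sum_tk_{\omega_t}$.
\end{algorithmic}
\end{algorithm}

\section{Theory}

\subsection{The Dichotomy}

\begin{theorem}[Main]\label{thm:main}
Let $U\subseteq\X$ be bounded, with nonempty interior.
\begin{enumerate}
\item[(i)] If $G$ is direction-free, there is $C=C(\X,G,U)$ such that $\Rad_n(U)\le C/\sqrt n$ for all $n$.
\item[(ii)] Otherwise, there is $\theta_0>0$ such that, for every $n$, some $n$ points of $U$ are shattered with margin $\theta_0$. In particular, $\Rad_n(U)\ge\theta_0$.
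\end{enumerate}
One may take $\theta_0=1$ if $G$ is not transitive, and $\theta_0=1/(3\sqrt r)$ if a nonzero tangent vector has a stabilizer orbit of size $r$.
\end{theorem}

\begin{corollary}[Generalization via margin]
In case (i), fix $\theta,\delta>0$ and a distribution on $U\times\{\pm1\}$. With probability at least $1-\delta$ over $n$ i.i.d.\ samples, every $f\in\FG$ satisfies
\[
\Pr[yf(x)\le0]\le\frac1n\sum_i\mathbf 1_{y_if(x_i)\le\theta}+\frac{2C}{\theta\sqrt n}+\sqrt{\frac{\log(1/\delta)}{2n}}.
\]
In case (ii), for every learner, every $n$ and every $\eps>0$, there is a distribution, separated by some $f\in\FG$ with margin $\theta_0$, on which the learner has expected error at least $\frac12-\eps$.
\end{corollary}

The first claim follows from the standard Rademacher margin bound \cite{kp,mrt}. For the second, use the uniform distribution on $\lceil n/\eps\rceil$ shattered points with random labels.

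We prove Theorem~\ref{thm:main} in Appendices~\ref{app:upper} and~\ref{app:lower}. Most of the work is in part (i). The best alignment with random labels is bounded by the norm of a random combination of averaging operators, one for each pair of points. A product of such operators is a random walk on $G$. We attach a metric to each walk, in which it smooths at a uniform rate and which is determined by a bounded number of its steps. So only polynomially many metrics matter, however the sample clusters. The moment method then gives the bound up to logarithms, and a chaining argument removes them.

\subsection{The Price of Bandwidth}

Say that $k$ has \emph{bandwidth} at most $\Lambda$ if its feature map $x\mapsto k(x,\cdot)$ is $\Lambda$-Lipschitz. For translations, this holds when all frequencies have norm at most $\Lambda$. Let $\Rad_n(U,\Lambda)$ be \eqref{eq:rad} restricted to these kernels. If $G$ is direction-free, it is $\Theta(1/\sqrt n)$ uniformly in $\Lambda$. The other transitive groups also share a single rate.

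\begin{theorem}\label{thm:band}
Let $G$ be transitive but not direction-free, and $U$ as in Theorem~\ref{thm:main}. For all $n$ and $\Lambda\ge2$, with constants depending only on $(\X,G,U)$,
\[
\Rad_n(U,\Lambda)=\Theta\Big(\min\Big\{1,\sqrt{\tfrac{\log\Lambda}{n}}\Big\}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:band}. For translations of $\R^d$, upper bounds of this form are known from the theory of empirical characteristic functions \cite{ss}.

\subsection{Dimension-Free Guarantees}

\begin{theorem}\label{thm:iso}
In the isotropic case, $\Rad_n(\X)\le C/\sqrt n$ for an absolute constant $C$. Moreover, Algorithm~\ref{alg} returns $\bar k\in\KG$ with
\[
\max_{\alpha\in\mathcal A}F(\alpha,\bar k)\le\inf_{k\in\KG}\max_{\alpha\in\mathcal A}F(\alpha,k)+\frac{\eps B^2n^2}2+\frac{3Bn(1+Bn)}{2\sqrt T}.
\]
\end{theorem}

Thus additive error $\delta$ takes $\mathrm{poly}(n,d,B,1/\delta)$ arithmetic operations and evaluations of the basis kernels $k_\omega$. Neither claim depends on the norm of the data. The proof is in Appendix~\ref{app:iso}.

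\section{Examples}

The criterion is easy to check, and small changes to the symmetry can reverse it. Below, $d\ge2$.

\begin{center}\small
\begin{tabular}{l|l}
\hline
$\Rad_n=\Theta(1/\sqrt n)$ & $\Rad_n=\Theta(1)$\\
\hline
$\R^d$, all rigid motions & $\R^d$, translations and a finite point group\\
$\mathbb C^d$, translations and $z\mapsto e^{it}z$ & $\R^3$, translations and rotations about the vertical\\
$\Sph^d$ under $O(d+1)$ & $\Sph^1$ under $O(2)$; $\Sph^{2d-1}$ under $U(d)$\\
Complete flags in $\mathbb C^d$, under $U(d)$ & Complete flags in $\R^d$, under $O(d)$\\
Positive definite matrices with $\det=1$, under $SL_d$ & All positive definite matrices, under $GL_d$\\
Symmetric spaces of compact or noncompact type & Lie groups under left translation\\
\hline
\end{tabular}
\end{center}

The second row shows how little is needed. Translation-invariant kernels on $\R^{2d}$ cannot be learned, but a single additional circle of symmetries restores the optimal rate.

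\section{Conclusion}

We have characterized the Riemannian symmetries that suffice for learning a kernel. Three questions remain. The constant in Theorem~\ref{thm:main}(i) is not explicit, and we do not know whether it is polynomial in $\dim G$. We have not removed the boundedness of $U$ for general noncompact spaces. Finally, our algorithm covers only the isotropic case, and it would be interesting to have one for every direction-free group.

\appendix

\section{Proof of the Main Theorem: Upper Bound}\label{app:upper}

Assume that $G$ is direction-free. Let $K$ be the identity component of $G_o$. Write the Lie algebra of $G$ as $\fg=\fk\oplus\fp$, where $\fp\cong T_o\X$ is a $G_o$-invariant complement. Put $D=\dim\fg$, and write $gX$ for $\mathrm{Ad}(g)X$. A $K$-fixed vector has a finite $G_o$-orbit, so
\begin{equation}\label{eq:mean}
\int_K\kappa Y\,d\kappa=0\qquad(Y\in\fp).
\end{equation}
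Fix a $K$-invariant Euclidean norm on $\fg$, scaled so that $|[X,X']|\le\frac12|X||X'|$. Constants $C,c>0$ may change from line to line. They depend only on these data, and on any subscript.

For a finite signed measure $\nu$ on $G$, let $\|\nu\|_1$ be its total variation and $\nu^*$ its image under inversion. Let $\|\nu\|_*=\sup_\pi\|\pi(\nu)\|$, over continuous unitary representations. Products of measures are convolutions. Then $\|\nu\|_*\le\|\nu\|_1$ and $\|(\nu^*\nu)^r\|_*=\|\nu\|_*^{2r}$.

A \emph{letter} is a vector $Y\in\fp$ with $|Y|\le\rho$, where $\rho=\rho(D)$ is fixed in Section~\ref{sec:smooth}. For a nonempty word $w=(Y_1,\dots,Y_N)$, take independent Haar-distributed $\kappa_i\in K$, and put
\[
g_i=\kappa_0e^{Y_1}\kappa_1\cdots e^{Y_i}\kappa_i,\qquad \mu_w=\text{the law of }g_N.
\]
Then $\mu_w\mu_{w'}=\mu_{ww'}$, and $\mu_w^*$ corresponds to the reversed word with negated letters.

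For a polynomial $\xi$ in the signs $\sigma_i$, write $\|\xi\|_{(s)}=(\E|\xi|^s)^{1/s}$. We use three published results.
\begin{enumerate}
\item[(F1)] If $\xi$ has degree at most $j$ and $s\ge2$, then $\|\xi\|_{(s)}\le s^{j/2}\|\xi\|_{(2)}$ \cite{bon}.
\item[(F2)] Any $2m$ points of $\R^D$, $D\ge2$, can be split into $m$ pairs so that every hyperplane strictly separates at most $C_Dm^{1-1/D}$ pairs \cite{cw}. (Repeated points can be paired with each other first.)
\item[(F3)] Any set of more than $2^{p-1}$ vertices of the $p$-cube contains a vertex with at least $\sqrt p$ neighbors in the set \cite{huang}.
\end{enumerate}

\subsection{The Norm Generated by a Set of Letters}

For a finite set $J$ of letters, let
\[
\Sigma_J=\{Z\in\fk:|Z|\le1\}\cup\{\pm\kappa Y/\rho:\kappa\in K,\ Y\in J\}.
\]
A \emph{bracket of length $r$} is a vector $u_r$, where $u_1=X_1$ and $u_j=[X_j,u_{j-1}]$ with all $X_j\in\Sigma_J$. The brackets span a Lie subalgebra $\fh_J\supseteq\fk$. Their closed convex hull is the unit ball of a $K$-invariant norm $\|\cdot\|_J$ on $\fh_J$. Set $\|X\|_J=\infty$ outside $\fh_J$. Note that $|X|\le\|X\|_J$, that $\|Y\|_J\le\rho$ for $Y\in J$, and that enlarging $J$ can only decrease the norm.

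\begin{lemma}\label{lem:hull}
There are integers $r_0,b$, depending only on $D$, such that for every $J$:
\begin{enumerate}
\item[(a)] the unit ball of $\|\cdot\|_J$ is the convex hull of the brackets of length at most $r_0$;
\item[(b)] $\|[X,X']\|_J\le2^{r_0}\|X\|_J\|X'\|_J$ on $\fh_J$;
\item[(c)] there is $I\subseteq J$ with $|I|\le b$ and $\|\cdot\|_I\le D\|\cdot\|_J$. We call $I$ a \emph{basis} of $J$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $T$ be a nonempty product of maps $\ad X$ with $X\in\Sigma_J$, acting on $\fh_J$. It is a contraction for $\|\cdot\|_J$. Its eigenvalues have modulus at most $1/2$, as the norm $|\cdot|$ shows. Let $\chi$ be its characteristic polynomial, and write $\chi(1)-\chi(t)=(1-t)\chi_1(t)$. By Cayley--Hamilton, $(1-T)^{-1}=\chi_1(T)/\chi(1)$. Here $|\chi(1)|\ge2^{-D}$, and the coefficients of $\chi_1$ have absolute sum at most $D(3/2)^D$. So $(1-T)^{-1}$ has norm at most $L=D3^D$ for $\|\cdot\|_J$.

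Suppose $\|u_r\|_J>1/2$. Then $\|u_i\|_J>1/2$ for all $i\le r$. For $i<j\le r$, the difference $u_i-u_j$ has the form $(1-T)u_i$, so its norm is at least $1/(2L)$. Comparing volumes gives $r\le r_0:=(1+4L)^D$. All longer brackets lie in half the unit ball, so deleting them does not change the support function of the hull. The remaining brackets form a compact set.

(b) By the Jacobi identity, $\ad u_r$ is a signed sum of $2^{r-1}$ contractions. Now use (a).

(c) Among brackets of length at most $r_0$, choose a linear basis of $\fh_J$ with the largest absolute determinant. By Cramer's rule and (a), all points of the unit ball have coordinates in $[-1,1]$. Let $I$ consist of the at most $b=Dr_0$ letters used by the chosen brackets.
\end{proof}

\subsection{Smoothing at Every Scale}\label{sec:smooth}

Set $\rho=(20D^42^{r_0})^{-1}$. Call a word \emph{$J$-full} if every element of $J$ occurs in it up to sign, and all of its letters satisfy $\|Y\|_J\le2D^2\rho$. Concatenating, reversing and negating preserve this property. \emph{No constant below depends on $J$.}

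Write $\fh=\fh_J$. The smallest ellipsoid containing the unit ball gives a $K$-invariant Euclidean norm on $\fh$ with $\|X\|\le\|X\|_J\le\sqrt D\|X\|$. Transposes and operator norms on $\fh$ refer to this norm. By Lemma~\ref{lem:hull}(b), the letters of a $J$-full word satisfy
\begin{equation}\label{eq:small}
\|\ad Y\|\le\frac1{10D}.
\end{equation}

Let $H=H_J\supseteq K$ be the connected Lie subgroup with algebra $\fh$. Give it the left-invariant Riemannian metric and volume defined by $\|\cdot\|$. We record three facts.
\begin{itemize}
\item $H$ is unimodular. Indeed, the $K$-invariant form $\mathrm{tr}\ad$ vanishes on $\fk$ by compactness, and on $\fh\cap\fp$ by \eqref{eq:mean}.
\item The measures $\mu_w$, for $J$-full words of length at most $N$, all live on one ball of radius $CN$, which has volume at most $C^N$. Indeed, the structure constants are bounded, so the curvature is bounded, and Bishop's volume inequality applies.
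\item A ball of radius $\eta\le c$ has volume at least $c\eta^D$. Indeed, $\exp$ is injective on $\{\|X\|\le\eta\}$ because $|X|\le\sqrt D\|X\|$, and its Jacobian there is at least $1/2$.
\end{itemize}

Let $(Z_a)$ be a $|\cdot|$-orthonormal basis of $\fk$. The matrix $\Gamma_0=\sum_aZ_aZ_a^\top$ is $K$-invariant, and its top eigenvalue is at least $1/D$. Define
\[
M_w=\sum_{i=0}^N\sum_aV_{ia}V_{ia}^\top,\qquad V_{ia}=g_iZ_a.
\]
Note that $M_w$ does not depend on $\kappa_N$.

\begin{lemma}\label{lem:rank}
If $w$ has length $N$ and is a concatenation of $D$ words that are $J$-full, then $\E M_w\succeq C^{-N}\mathrm{Id}$.
\end{lemma}

\begin{proof}
In this proof, number the letters from the right, and put $h_i=e^{\ad Y_i}$. Let $\Gamma_i$ be the mean of $M$ for the suffix of length $i$. It is $K$-invariant, and
\[
\Gamma_i=\Gamma_0+\int_K\kappa h_i\Gamma_{i-1}h_i^\top\kappa^\top\,d\kappa.
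\]
Let $\mathcal P$ be the space of functions on $K$ spanned by $1$ and the products of two matrix entries of $\mathrm{Ad}$. It is finite-dimensional and independent of $J$. Its nonnegative members therefore satisfy $\int P\ge c\max P$. Hence
\begin{equation}\label{eq:mono}
\Gamma_i\succeq\Gamma_0,\qquad\Gamma_i\succeq c\,h_i\Gamma_{i-1}h_i^\top.
\end{equation}
In particular, the $r$-th largest eigenvalues satisfy $\lambda_r(\Gamma_i)\ge c_1\lambda_r(\Gamma_{i-1})$, for a constant $c_1\le1$.

Suppose that letters $s+1,\dots,t$ form a $J$-full word, that $1\le r<\dim\fh$, and that $\lambda_r(\Gamma_s)>0$. We claim that $\lambda_{r+1}(\Gamma_t)\ge C^{-N}\min\{1,\lambda_r(\Gamma_s)\}$. Applying this to successive words proves the lemma.

Put $\lambda=c_1^N\min\{1,\lambda_r(\Gamma_s)\}$, and define $\eps\ge0$ by $\eps^2\lambda=c_1^{-N}\lambda_{r+1}(\Gamma_t)$. It suffices to show $\eps\ge c/N$, so assume $\eps<1$. For $s\le i\le t$, we have $\lambda_r(\Gamma_i)\ge\lambda$ and $\lambda_{r+1}(\Gamma_i)\le\eps^2\lambda$. So the span $S_i$ of the top $r$ eigenvectors is well defined and $K$-invariant. Testing \eqref{eq:mono} on unit vectors orthogonal to $S_i$ gives
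\begin{equation}\label{eq:close}
\dist(Z_a,S_s)\le\eps,\qquad\dist(h_iu,S_i)\le C\eps\|u\|\quad(s<i\le t,\ u\in S_{i-1}).
\end{equation}

\emph{The subspace $S_s$ is almost invariant.} Let $\phi_i\in\bigwedge^r\fh$ be a unit vector representing $S_i$. It is fixed by $K$, since $K$ is connected. Let $L_i$ be the derivation of $\bigwedge^r\fh$ induced by $\ad Y_i$, so that $\|L_i\|\le1/10$ by \eqref{eq:small}. Let $\Pi$ be the orthogonal projection onto the $K$-fixed vectors. By \eqref{eq:close}, $e^{L_i}\phi_{i-1}$ is within $C\eps$ of the line $\R\phi_i$. By \eqref{eq:mean}, $\Pi L_i\phi_{i-1}=0$. The terms of order two and higher in $e^{L_i}\phi_{i-1}$ have total norm at most $\frac1{10}\|L_i\phi_{i-1}\|$. Therefore
\[
\tfrac9{10}\|L_i\phi_{i-1}\|\le\|(1-\Pi)e^{L_i}\phi_{i-1}\|\le C\eps.
\]
It follows that $\|\phi_i-\phi_{i-1}\|\le C\eps$, for suitable signs. So $\|L_i\phi_s\|\le CN\eps$ for all $s<i\le t$.

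Let $Q$ be the orthogonal projection onto $S_s^\perp$, which commutes with $K$. Expanding $L_i\phi_s$ in an orthonormal basis shows that $\|Q[Y_i,u]\|\le\|L_i\phi_s\|\|u\|$ for $u\in S_s$. Every element of $J$ is some $\pm Y_i$, and $S_s$ is $K$-invariant. Hence
\begin{equation}\label{eq:inv}
\|Q[X,u]\|\le CN\eps\|u\|+C\|Qu\|\qquad(X\in\Sigma_J,\ u\in\fh).
\end{equation}

\emph{It almost contains the generators.} For $Z\in\fk$, \eqref{eq:close} gives $\|QZ\|\le C\eps|Z|$. For $Y\in J$, \eqref{eq:inv} then gives $\|[Z,QY]\|=\|Q[Y,Z]\|\le CN\eps|Z|$. Every $\kappa\in K$ is $e^Z$ with $|Z|\le C$, so $\|\kappa QY-QY\|\le CN\eps$. Averaging over $\kappa$ and using \eqref{eq:mean} gives $\|QY\|\le CN\eps$.

Thus $\|Qu\|\le CN\eps$ on $\Sigma_J$. By \eqref{eq:inv}, the same holds for brackets of length at most $r_0$, and by Lemma~\ref{lem:hull}(a) it holds whenever $\|u\|\le D^{-1/2}$. Since $Q\ne0$, we get $\eps\ge c/N$.
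\end{proof}

\begin{lemma}[Uniform smoothing]\label{lem:smooth}
There is a constant $q$ with the following property. If $w$ has length $N$ and is a concatenation of at least $q$ words that are $J$-full, then
\begin{enumerate}
\item[(a)] $\|\delta_g\mu_w-\delta_{g'}\mu_w\|_1\le C^N\dist(g,g')$ for $g,g'\in H$;
\item[(b)] $\mu_w$ has a density whose $L^2(H)$ norm is at most $C^N$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Negative moments.} There is $\alpha>0$ such that
\begin{equation}\label{eq:remez}
\int_K|P|^{-\alpha}\le C(\max|P|)^{-\alpha}\qquad(0\ne P\in\mathcal P).
\end{equation}
To see this, note that $P$ is analytic and $K$ is connected. So at each point, some directional derivative of $P$, of some order $j\ge0$, is nonzero. This persists for nearby points and nearby $P$. On an interval where $|f^{(j)}|\ge c$ with $j\ge1$, the set $\{|f|\le\eps\}$ has length $O(\eps^{1/j})$. Compactness of $K$ and of the unit sphere of $\mathcal P$ now gives \eqref{eq:remez}.

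Suppose a function $P\ge0$ of at most $N$ variables lies in $\mathcal P$ in each variable separately. Integrate one variable at a time, using \eqref{eq:remez} to replace it by its value at a global maximizer. This gives $\E P^{-\alpha}\le C^N(\max P)^{-\alpha}$.

Let $q_1=\lceil(D/2+3)/\alpha\rceil$. Suppose $w$ consists of $q_1$ blocks, each as in Lemma~\ref{lem:rank}, and fix a unit vector $u$. If the block $w'$ occupies positions $s+1,\dots,t$, then $M_w\succeq gM_{w'}g^\top$, where $g=\kappa_0e^{Y_1}\cdots\kappa_{s-1}e^{Y_s}$ and $M_{w'}$ depends only on $\kappa_s,\dots,\kappa_{t-1}$. Condition on $\kappa_0,\dots,\kappa_{s-1}$. Then $P=u^\top gM_{w'}g^\top u$ has mean at least $C^{-N}$, so $\Pr[P\le\eps]\le C^N\eps^\alpha$. Multiplying over the blocks,
\[
\Pr[u^\top M_wu\le\eps]\le C^N\eps^{D/2+3}\qquad(\eps\le4).
\]
Also $\|M_w\|\le C^N$. If $\lambda_{\min}(M_w)\le\eps\le1$, then $u^\top M_wu\le4\eps$ for some $u$ in a fixed net of size $C^N\eps^{-D/2}$. Hence $\Pr[\lambda_{\min}(M_w)\le\eps]\le C^N\eps^3$, and $\E\|M_w^{-1}\|^2\le C^N$.

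\emph{Proof of (a).} For $\varphi\in C_c^\infty(H)$, let $R_X\varphi(g)=\frac{d}{dt}\varphi(e^{tX}g)|_{t=0}$. Let $\partial_{ia}$ be the derivative along $\kappa_i\mapsto\kappa_ie^{tZ_a}$, a flow that preserves Haar measure. Then $\partial_{ia}[\varphi(g_N)]=R_{V_{ia}}\varphi(g_N)$. Each $\partial_{ia}V_{ja'}$ is $0$ or $[V_{ia},V_{ja'}]$, so it has norm at most $C^N$.

For $X\in\fh$ and $\delta>0$, put $u_{ia}=\langle V_{ia},(M_w+\delta)^{-1}X\rangle$. Then $X_\delta=\sum u_{ia}V_{ia}$ equals $M_w(M_w+\delta)^{-1}X$, which converges boundedly and almost surely to $X$ as $\delta\to0$. Integrating by parts,
\[
|\E R_{X_\delta}\varphi(g_N)|=\Big|\E\,\varphi(g_N)\sum_{i,a}\partial_{ia}u_{ia}\Big|\le C^N\|X\|\|\varphi\|_\infty\,\E\big(1+\|M_w^{-1}\|^2\big).
\]
So $|\E R_X\varphi(g_N)|\le C^N\|X\|\|\varphi\|_\infty$. Applying this to left translates of $\varphi$ shows that $g\mapsto\E\varphi(gg_N)$ is $C^N\|\varphi\|_\infty$-Lipschitz. This proves (a) for concatenations of at least $Dq_1$ full words.

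\emph{Proof of (b).} Let $w$ be such a concatenation. Average (a) over the ball of radius $\eta\le c$ about the identity. By unimodularity, each Borel set $A$ satisfies
\[
\mu_w(A)\le C^N\eta+C\eta^{-D}\vol(A).
\]
Hence $\mu_w(A)\le C^N\vol(A)^{1/(D+1)}$. So $\mu_w$ has a density $f$, and $\mu_w\{f>t\}\le C^Nt^{-1/(D+1)}$. It follows that $\int f^s\le C^N$ for $s=1+\frac1{2D+1}$. Since $1-\frac1s=\frac1{2(D+1)}$, Young's inequality bounds the $L^2$ norm of a convolution of $D+1$ such densities. Take $q=(D+1)Dq_1$.
\end{proof}

\begin{lemma}[Changing one letter]\label{lem:flip}
Let $w,w'$ be $J$-full words of length $p$ that differ only in one position, where their letters satisfy $\|Y-Y'\|_J\le\tau$. Then $\|\pi(\mu_w-\mu_{w'})\|\le C_p\tau^\beta$ for every unitary representation $\pi$ of $H_J$, where $\beta=1/(2q+1)$.
\end{lemma}

\begin{proof}
Put $\nu=\mu_w-\mu_{w'}$. If the two walks use the same $\kappa_i$, their endpoints are within distance $C_p\tau$, by \eqref{eq:small}. The measure $(\nu^*\nu)^q$ is a signed sum of $4^q$ measures to which Lemma~\ref{lem:smooth}(a) applies. So $\|\pi(\nu)\|^{2q+1}\le\|\nu(\nu^*\nu)^q\|_1\le C_p\tau$.
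\end{proof}

\subsection{A Moment Inequality}

An \emph{atom} of length $p$, with \emph{base} $I$ and \emph{size} $u$, is a measure $\nu=\pm\mu_w$ or $\nu=\pm(\mu_w-\mu_{w'})$ with two properties. First, each of its words has length $p$, contains every element of $I$ up to sign, and has $\|Y\|_I\le2D\rho$ for all its letters. Second, $\|\pi(\nu)\|\le u$ for every unitary representation $\pi$ of $H_I$. The adjoint of an atom is an atom with the same base and size.

\begin{lemma}\label{lem:moment}
Let $\nu_t$ be finitely many atoms of length $p$, with sizes $u_t$ and with bases $I_t$ inside a set of $m\ge2$ letters. Let $\xi_t$ be polynomials in $\sigma$ of degree at most $2p$ with nonnegative coefficients. Put $\Xi=\sum_t\xi_t$ and $\Xi'=\sum_tu_t\xi_t$. Then
\[
\E\Big\|\sum_t\xi_t\nu_t\Big\|_*\le C_p(\log m)^p\big(\|\Xi\|_{(2)}\|\Xi'\|_{(2)}\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $A=\sum_t\xi_t\nu_t$ and $r=\lceil\log m\rceil$. Expand $(A^*A)^r$ over sequences $(t_1,\dots,t_{2r})$, and assign to each sequence a basis $I$ of $\bigcup_iI_{t_i}$. Grouping the terms gives $(A^*A)^r=\sum_IB_I$, with at most $(m+1)^b$ groups.

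Fix $I$. By Lemma~\ref{lem:hull}(c), each product of atoms in $B_I$ is a signed sum of at most $4^r$ measures $\mu_w$, with $w$ an $I$-full word of length $2rp$. Moreover, $H_{I_t}\subseteq H_I$ for each atom involved.

Let $\ell=2rq$, and expand $(B_I^*B_I)^q=\sum_{\mathbf s}\xi_{\mathbf s}f_{\mathbf s}$. Here $\mathbf s$ runs over a set of index sequences of length $2\ell$, $\xi_{\mathbf s}=\prod_i\xi_{s_i}$, and $f_{\mathbf s}$ is a product of $2\ell$ atoms. The last $\ell$ atoms make up $q$ of the products just described. By Lemma~\ref{lem:smooth}(b), together they have $L^2(H_I)$ norm at most $C_p^r$. Each of the first $\ell$ atoms acts on $L^2(H_I)$ with norm at most its size. Thus
\[
\|f_{\mathbf s}\|_{L^2}\le C_p^r\,u_{s_1}\cdots u_{s_\ell}.
\]
All the $f_{\mathbf s}$ live on one set of volume at most $C_p^r$, and all the moments $\E[\xi_{\mathbf s}\xi_{\mathbf s'}]$ are nonnegative. So Cauchy--Schwarz and (F1) give
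\begin{align*}
\E\|B_I\|_*^{4q}\le\E\|(B_I^*B_I)^q\|_1^2
&\le C_p^r\sum_{\mathbf s,\mathbf s'}\E[\xi_{\mathbf s}\xi_{\mathbf s'}]\,\|f_{\mathbf s}\|_{L^2}\|f_{\mathbf s'}\|_{L^2}\\
&\le C_p^r\,\E(\Xi\,\Xi')^{2\ell}\le C_p^r\big((4\ell)^{2p}\|\Xi\|_{(2)}\|\Xi'\|_{(2)}\big)^{2\ell}.
\end{align*}
Take $4q$-th roots and sum over $I$, to get
\[
\E\|A\|_*^{2r}\le(m+1)^b\big(C_pr^{2p}\|\Xi\|_{(2)}\|\Xi'\|_{(2)}\big)^r.
\]
Taking $2r$-th roots finishes the proof.
\end{proof}

\subsection{Removing the Logarithm}

Differences along a good matching gain a power of $m$, which absorbs the logarithm in Lemma~\ref{lem:moment}.

\begin{lemma}\label{lem:gain}
Let $(Y_l,Y_l')_{l\le m}$ be pairs of letters that satisfy the conclusion of (F2) in $\fg$. Let $\zeta_l$ be pairwise orthogonal polynomials in $\sigma$ of degree at most two, with nonnegative coefficients and $\|\zeta_l\|_{(2)}\le1$. Then $\Delta=\sum_l\zeta_l(\mu_{Y_l}-\mu_{Y'_l})$ satisfies $\E\|\Delta\|_*\le Cm^{1/2-c}$.
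\end{lemma}

\begin{proof}
Put $\tau=\rho m^{-1/(2D)}$. Let $I$ range over sets of at most $b$ of the given letters. Say that $I$ \emph{cuts} the pair $l$ if
\[
\min\{\|Y_l\|_I,\|Y_l'\|_I\}\le D\rho\qquad\text{and}\qquad\|Y_l-Y_l'\|_I>\tau.
\]

\emph{Few pairs are cut.} Take orthonormal coordinates on $\fh_I$, and extend them to linear forms on $\fg$. Suppose both letters of a cut pair lie in $\fh_I$. Then some coordinate differs by more than $\tau/D$, and one of its two values lies in $[-D\rho,D\rho]$. So the pair is strictly separated by one of $C/\tau$ grid hyperplanes. Suppose instead that only one letter lies in $\fh_I$. Then the pair is strictly separated by a hyperplane $\{\psi=\pm\eps\}$, where $\psi$ runs over a basis of the annihilator of $\fh_I$ and $\eps$ is small enough. Hence each $I$ cuts at most $Cm^{1-1/(2D)}$ pairs.

Let $a=4D(b+1)$ and $p=2(a+b)^2$. Expand
\[
(\Delta^*\Delta)^{p/2}=\sum_{\mathbf l\in[m]^p}\zeta_{\mathbf l}\sum_{z\in\{0,1\}^p}(-1)^{|z|}\mu_{w(\mathbf l,z)},\qquad\zeta_{\mathbf l}=\prod_i\zeta_{l_i}.
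\]
The $i$-th letter of $w(\mathbf l,z)$ is $(-1)^iY_{l_i}$ or $(-1)^iY'_{l_i}$, according to $z_i$. Call $\mathbf l$ \emph{bad} if some $I$ cuts $l_i$ for at least $a$ positions $i$, and \emph{good} otherwise.

\emph{Bad sequences.} Adding a polynomial with nonnegative coefficients to another cannot decrease its $L^2$ norm. So we may take a union bound over $I$ and the $a$ positions. With H\"older's inequality and (F1), this gives
\[
\Big\|\sum_{\mathbf l\text{ bad}}\zeta_{\mathbf l}\Big\|_{(2)}
\le\sum_I\binom pa\Big\|\Big(\sum_{l\text{ cut by }I}\zeta_l\Big)^a\Big(\sum_l\zeta_l\Big)^{p-a}\Big\|_{(2)}
\le Cm^{b+p/2-a/(4D)}=Cm^{p/2-1}.
\]
For bad $\mathbf l$, regard each $\pm\mu_{w(\mathbf l,z)}$ as an atom of size one. Its base is a basis of its letters, taken without the signs $(-1)^i$.

\emph{Good sequences.} Fix a good $\mathbf l$. Call an edge $zz'$ of the cube \emph{cheap} if $\mu_{w(\mathbf l,z)}-\mu_{w(\mathbf l,z')}$ is an atom of size $C_p\tau^\beta$ with base among the given letters. Given $z$, choose a basis $I$ of the letters of $w(\mathbf l,z)$, and at most $b$ positions that carry $I$. Every letter of this word has $\|Y\|_I\le D\rho$. Consider any other position $i$ whose pair is not cut by $I$. Then $\|Y_{l_i}-Y'_{l_i}\|_I\le\tau\le\rho$, and flipping $z_i$ keeps all of $I$ in the word. By Lemma~\ref{lem:flip}, this edge is cheap, with base $I$.

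So each vertex meets fewer than $a+b<\sqrt p$ edges that are not cheap. By (F3), the graph of cheap edges has no independent set larger than $2^{p-1}$. It is bipartite, so by K\H onig's theorem it has a perfect matching. Adjacent vertices have opposite signs. Hence the sum over $z$ is a sum of $2^{p-1}$ atoms of size $C\tau^\beta$.

Apply Lemma~\ref{lem:moment} to all of these atoms, with coefficients $\zeta_{\mathbf l}$. By (F1), $\|\Xi\|_{(2)}\le Cm^{p/2}$ and $\|\Xi'\|_{(2)}\le Cm^{p/2}(\tau^\beta+m^{-1})$. Therefore
\[
\E\|\Delta\|_*^p\le C(\log2m)^p\,m^{p/2}(\tau^\beta+m^{-1})^{1/2}\le Cm^{p/2-c}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Choose an open neighborhood $\mathcal N$ of the identity such that each element of $\mathcal N^{-1}\mathcal N$ is $e^Y\kappa$, with $Y$ a letter and $\kappa\in K$. Finitely many sets $g\mathcal No$ cover $U$. The supremum in \eqref{eq:rad} is subadditive over a partition of the sample. So it suffices to treat $n\ge2$ points in one of these sets. By \eqref{eq:gns}, there are then letters $Y_{ij}$, independent of $k$, with $k(x_i,x_j)=\langle\pi(\mu_{Y_{ij}})v,v\rangle$. Hence
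\[
\sup_{k\in\KG}\gamma_k(\sigma)\le n+2\|A\|_*,\qquad A=\sum_{i<j}\sigma_i\sigma_j\mu_{Y_{ij}}.
\]

Pad this sum with zero terms until it has $2^S\le n^2$ terms, and put $A_S=A$. Given $A_s$, with $2^s$ terms, pair its letters by (F2). In each pair, add the coefficient of the first letter to that of the second, and delete the first. Call the result $A_{s-1}$.

The coefficients of $A_s$ are sums over disjoint sets of at most $2^{S-s}$ monomials $\sigma_i\sigma_j$. So $2^{-(S-s)/2}(A_s-A_{s-1})$ has the form of $\Delta$ in Lemma~\ref{lem:gain}, with $m=2^{s-1}$. This gives $\E\|A_s-A_{s-1}\|_*\le Cn2^{-cs}$. Also $\E\|A_0\|_*\le2^{S/2}\le n$. Summing over $s$ yields $\E\sup_k\gamma_k(\sigma)\le Cn$. The theorem follows from \eqref{eq:rad} and Jensen's inequality.
\end{proof}

\section{Proof of the Main Theorem: Shattering}\label{app:lower}

\emph{The intransitive case.} An orbit with an interior point would be open and closed, hence all of $\X$. So all orbits are nowhere dense, and $U$ contains points $x_1,\dots,x_n$ in distinct orbits. For small $\eps$, the function
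\[
f(x)=\sum_i\sigma_i\max\{0,\,1-\dist(x,Gx_i)/\eps\}
\]
is invariant, has $|f|\le1$, and satisfies $f(x_i)=\sigma_i$. It lies in the unit ball of the invariant kernel $f(x)f(x')$.

\emph{The transitive case.} We use a wave packet to transplant the classical example of points shattered by a sinusoid. Take $o$ in the interior of $U$, and identify $T_o\X$ with a $G_o$-invariant complement $\fp$ as before. Let $Y\in\fp$ be a unit tangent vector with an orbit of size $r$. Its stabilizer $K'$ has index $r$ in $G_o$, and commutes with $a_t=e^{tY}$.

The map $(t,z)\mapsto a_t\mathrm{Exp}_o(z)$, for $z\perp Y$, is a chart near $o$. Let $u$ be its $t$-coordinate. Then $u$ is $K'$-invariant, $u(a_tx)=u(x)+t$, and $du_o=\langle Y,\cdot\rangle$. For $g\in G_o\setminus K'$, the function $u\circ g^{-1}-u$ has nonzero differential at $o$, and there are only finitely many such functions. Let $\psi$ be a smooth radial bump at $o$, of unit $L^2$ norm, supported well inside the chart and away from their critical points.

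Let $G$ act on $L^2(\X)$ by $gv=v\circ g^{-1}$, and put
\[
v=\psi e^{i\omega u},\qquad\bar v=\int_{G_o}gv\,dg.
\]
We have $\langle gv,v\rangle=1$ for $g\in K'$. For the other $g\in G_o$, integration by parts shows that $\langle gv,v\rangle\to0$ as $\omega\to\infty$. So $\|\bar v\|^2=\langle\bar v,v\rangle\to1/r$.

The feature map $\Phi(go)=g\bar v/\|\bar v\|$ defines the kernel $\mathrm{Re}\langle\Phi(x),\Phi(x')\rangle\in\KG$. Its unit ball contains $f=\mathrm{Re}\langle\Phi(\cdot),v\rangle$. For small $t$, we have $\|a_{-t}v-e^{i\omega t}v\|=\|a_{-t}\psi-\psi\|\le C|t|$. So, uniformly in $\omega$,
\[
f(a_to)=\|\bar v\|\cos(\omega t)+O(|t|).
\]
Let $t_j=\delta4^{-j}$ and $x_j=a_{t_j}o$, for $j=1,\dots,n$. Given $\sigma$, choose
\[
\omega=\frac\pi\delta\Big(4^{n+1}+\sum_{j:\,\sigma_j=-1}4^j\Big).
\]
Modulo $2\pi$, the phase $\omega t_j$ lies in $[0,\pi/3]$ if $\sigma_j=1$, and in $[\pi,4\pi/3]$ otherwise. Thus $\sigma_jf(x_j)\ge\|\bar v\|/2-C\delta$. For a small $\delta$ independent of $n$, this is at least $1/(3\sqrt r)$, and all $x_j$ lie in $U$. \qed

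\section{Proof of Theorem~\ref{thm:band}}\label{app:band}

Here constants depend on $(\X,G,U)$.

\emph{Lower bound.} The equivariant map $\Phi$ of Appendix~\ref{app:lower} has derivative of norm at most $C\omega$. So $N$ points are shattered with margin $\theta_0$ by kernels of bandwidth at most $C4^N$. Let $N=\min\{n,\lfloor\log_4(\Lambda/C)\rfloor\}$. If $N\ge1$, form a sample from these points, with at least $\lfloor n/N\rfloor$ copies of each. Label each point by the majority sign of its copies. Khintchine's inequality gives $\Rad_n(U,\Lambda)\ge\frac{\theta_0}2\sqrt{N/n}$. If $N<1$, then $\Lambda$ is bounded and the constant kernel suffices.

\emph{Upper bound.} Clearly $\Rad_n\le1$. We may replace $G$ by its identity component, which is still transitive. Give it a left-invariant metric, and write $x_i=g_io$ with the $g_i$ in a fixed compact set. Put $\nu=\sum_i\sigma_i\delta_{g_i}$. By \eqref{eq:gns}, $\sqrt{\gamma_k(\sigma)}=\|\pi(\nu)v\|$.

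Let $s_j$ be the uniform density on the ball of radius $2^{-j}/\Lambda$ about the identity. Put $\psi_0=s_0$, $\psi_j=s_j-s_{j-1}$ and $v_j=\pi(\psi_j)v$. The bandwidth bound gives $v=\sum_jv_j$ and $\|v_j\|\le C2^{-j}$. By Jensen's inequality for the spectral measure of $\pi(\nu^*\nu)$,
\[
\|\pi(\nu)v_j\|^{2r}\le\|v_j\|^{2r-2}\langle\pi(\nu^*\nu)^rv_j,v_j\rangle\le\|v_j\|^{2r-1}\|(\nu^*\nu)^r\psi_j\|_1.
\]
The last function does not depend on $k$. It is a signed sum of left translates of $\psi_j$, supported in a ball of volume at most $C^r$. As in Lemma~\ref{lem:moment},
\[
\E\|(\nu^*\nu)^r\psi_j\|_1^2\le C^r\|\psi_j\|_{L^2}^2\,\E\Big(\sum_i\sigma_i\Big)^{4r}\le C^r(2^j\Lambda)^{\dim G}(4rn)^{2r}.
\]
With $r=\lceil\log(2^j\Lambda)\rceil$, we get $\E\sup_k\|\pi(\nu)v_j\|\le C2^{-j/2}\sqrt{n(j+\log\Lambda)}$. Summing over $j$ finishes the proof. \qed

\section{Proofs for the Isotropic Case}\label{app:iso}

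Here all constants are absolute.

\begin{proof}[Proof of Lemma~\ref{lem:band}]
We have $\E|u|\le1/\sqrt d$, which gives the Lipschitz bound on $\R^d$. On the sphere, replacing $\vartheta$ by $\pi-\vartheta$ multiplies $k_\omega$ by $(-1)^\omega$, so assume $\vartheta\le\pi/2$. Then $z=\cos\vartheta+iu\sin\vartheta$ has $|z|\le1$ and $\E|z-1|\le a$, which gives the Lipschitz bound there.

Let $s$ be $\|x-x'\|$ or $\sin\vartheta$, respectively. For $d\ge3$, the density of $u$ is unimodal with maximum $O(\sqrt d)$. One integration by parts gives $|k_\omega|\le C\sqrt d/(\omega s)$. Since $|k_\omega|\le1$, also
\[
|k_\omega|\le C(\omega s/\sqrt d)^{-1/2}.
\]
For $d=2$, this is the classical bound for the Bessel function $J_0$ and the Legendre polynomials \cite[Ch.~7]{sze}. This settles $\R^d$. On the sphere, we also have
\[
|k_\omega|\le\E|z|^\omega\le\E\,e^{-\omega s^2(1-u^2)/2}\le C(\omega s^2)^{-1/2}.
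\]
The last step holds because $1-u^2$ is stochastically smallest for $d=2$, where it is the squared sine of a uniform angle. The better of the two bounds gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iso}]
Sort the $O(n^2/\eps^3)$ breakpoints of all ordered pairs, with multiplicity, and keep every $\lceil\eps^2n^2\rceil$-th one. This cuts $[0,\infty)$ into $O(\eps^{-5})$ intervals, each with at most $\eps^2n^2$ breakpoints in its interior. Within one interval and one branch, two Gram matrices differ by at most $\eps$ in all but $\eps^2n^2$ entries. Their Frobenius distance is thus at most $\sqrt5\,\eps n$.

These Gram matrices all have unit diagonal. By (F1), the increments of $\omega\mapsto\gamma_{k_\omega}(\sigma)$ therefore have subexponential norm at most $C$ times the Frobenius distance. Dudley's entropy integral, used as in \cite{yc}, gives
\[
\E\sup_\omega\gamma_{k_\omega}(\sigma)\le n+Cn\int_0^1\log(C\eps^{-5})\,d\eps\le Cn.
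\]
Alignment is nonnegative and linear in $k$, so this is also the supremum over $\KG$. The first claim follows from \eqref{eq:rad}.

For the second claim, Section~\ref{sec:peak} and the same linearity give $F(\alpha_t,k_{\omega_t})\le F(\alpha_t,k)+\eps B^2n^2/2$ for every $k\in\KG$. The set $\mathcal A$ has diameter at most $B\sqrt n$, and the gradients have norm at most $(1+Bn)\sqrt n$. The average regret of online gradient ascent is at most $3/(2\sqrt T)$ times the product of these bounds \cite{haz}. Hence
\[
\max_{\alpha\in\mathcal A}F(\alpha,\bar k)\le\frac1T\sum_tF(\alpha_t,k_{\omega_t})+\frac{3Bn(1+Bn)}{2\sqrt T}.
\]
Bounding each $F(\alpha_t,k)$ by $\max_\alpha F(\alpha,k)$ completes the proof.
\end{proof}

\end{document}
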